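# Certifying Causal Models from Residual Associations: A Dichotomy and an Exact Treewidth Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

A hand-built directed acyclic graph (DAG) is commonly checked with one conditional independence test per missing edge, and accepted when the residual associations are small. We determine, for Gaussian data, when this shows that the model fits. Every choice of conditioning sets is of one of two kinds, which can be told apart in polynomial time. For the first kind, the sum of squared partial correlations near the model equals the Kullback–Leibler divergence from it, up to universal constants. For the second, all tested associations can be arbitrarily small while the divergence is arbitrarily large. The usual choice, the parents of both variables, is of the second kind exactly when the DAG contains a generalized Y-structure. We give an exact formula, in terms of treewidth, for how large the conditioning sets must be. On some DAGs of in-degree two they must contain a constant fraction of all variables. At the optimal size, a total residual association $\tau\le 1/5$ guarantees a divergence of at most $\tau^2$ on every DAG. With bounded in-degree and bounded conditioning sets, a constant factor more tests is sufficient and in general necessary.

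## 1 INTRODUCTION

Anyone who builds a causal model with feedback from data needs to know when to stop. The standard rule is to choose a separating set for each missing edge, measure the association that remains given this set, and stop when little remains [Pearl and Meshkat, 1999, Shipley, 2000]. The rule is attractive because it needs only small regressions and each failure points to a pair of variables.

Ankan and Textor [2025] base an expert-in-the-loop discovery method on this rule. They add up the residual associations, conditioning on the parents of both variables, and propose the total $\tau$ as an absolute measure of fit. Clearly $\tau$ vanishes when the model is correct. A stopping rule needs the converse, in a form that tolerates associations that are small but nonzero. Existing theory leaves two gaps:

1. **Guarantees for small conditioning sets require exact zeros.** Pearl and Meshkat [1999] and Shipley [2000] give sets of partial correlations whose vanishing implies all constraints of a Gaussian DAG. But exact implications between independence statements need not hold approximately [Kenig and Suciu, 2020].
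2. **Approximate guarantees require large tests.** Kenig [2021] shows that d-separation is robust to small violations of the recursive basis. Each statement in that basis involves a variable and all of its predecessors.

The gap matters even for four variables. Suppose that an expert proposes $a\to c\leftarrow b$, $c\to y$, while in truth
$$X_c=X_a+X_b+\eta\,\varepsilon_c,\qquad X_y=X_a+X_b+\eta^2\varepsilon_y,$$
with $X_a,X_b,\varepsilon_c,\varepsilon_y$ independent and standard normal. The tested correlation of $a$ and $b$ is zero. Given $c$, the partial correlations of $y$ with $a$ and with $b$ are at most $\eta/\sqrt2$, which is below $0.071$ for $\eta=0.1$. Yet the model then reports an effect of $0.995$ of $c$ on $y$, and the true effect is zero. The data do refute the model: it implies that $b$ and $y$ are independent given $\{a,c\}$, and that partial correlation is $0.995$.

We characterize such failures and the cost of avoiding them:

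1. Sections 3.1 and 3.2 prove a dichotomy for all DAGs and all choices of one separating set per missing edge (Theorem 1).
2. Section 3.3 determines the size of conditioning sets needed to certify fit, for every DAG (Theorem 2).
3. Section 4 applies these results to $\tau$ and to Shipley's test.
4. Section 5 shows how additional tests can replace large conditioning sets (Theorem 3).

## 2 BACKGROUND

Let $G=(V,E)$ be a DAG with $n$ nodes and $m\ge1$ missing edges, that is, nonadjacent pairs. We write $\mathrm{Pa}(v)$ and $\mathrm{An}(v)$ for parents and ancestors, with $v\notin\mathrm{An}(v)$, and take unions for sets of nodes. We put $\mathrm{Fa}(v)=\mathrm{Pa}(v)\cup\{v\}$, abbreviate $Z\cup\{a,b\}$ to $Zab$, and write $[\cdot]$ for an indicator.

The *moral graph* of a DAG joins nodes that are adjacent or share a child. A d-separation holds exactly when the corresponding separation holds in the moral graph of the sub-DAG on the nodes involved and their ancestors [Lauritzen et al., 1990].

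The *treewidth* $\mathrm{tw}$ of a graph is the minimum, over its chordal supergraphs, of the largest clique size minus one. The nodes of a chordal graph can be listed so that the earlier neighbours of each node form a clique. We use two further published results.

**Fact 1** [Seymour and Thomas, 1993]. *A nonempty graph of treewidth $t$ has a bramble of order $t+1$. This is a family of nonempty connected node sets, any two of which intersect or are joined by an edge, such that every set meeting all members has at least $t+1$ nodes.*

A matrix with row set $R$ *splits* if, for some nonempty $R_1\subsetneq R$, its column space is closed under setting the coordinates outside $R_1$ to zero. Equivalently, the matroid of its rows is disconnected.

**Fact 2** [Crapo, 1967]. *If $|R|\ge2$, then $\sum_{J\subseteq R}(-1)^{|J|}\operatorname{rank}(\text{rows } J)$ is nonzero if and only if the matrix does not split.*

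### 2.1 ASSUMPTIONS

The data distribution $P$ is a centred Gaussian for $X=(X_v)_{v\in V}$ with positive definite covariance $\Sigma$. We do not assume faithfulness. The *misfit* $D(P)$ is the minimum of $\mathrm{KL}(P\|Q)$ over distributions $Q$ that are Markov to $G$. With $h(S)=\log\det\Sigma_{SS}$,
$$2D=\sum_v\big(h(\mathrm{Fa}(v))-h(\mathrm{Pa}(v))\big)-h(V).\tag{1}$$

### 2.2 CONDITIONAL INDEPENDENCE TESTS

A *test* is a triple $(a,b\mid Z)$ such that $Z$ d-separates $a$ and $b$ in $G$. Its *order* is $|Z|$, and its residual association $\phi$ is the partial correlation under $P$. The conditional mutual information is
$$-\tfrac12\log(1-\phi^2)=\tfrac12\big(h(Za)+h(Zb)-h(Z)-h(Zab)\big)\le D.\tag{2}$$
The inequality holds because the left side is the divergence from the set of all distributions satisfying this one independence.

For a list of tests, let $\tau=\sum_k|\phi_k|$ and $\Phi=\sum_k\phi_k^2\le\tau^2$. The order of a list is the largest order of its tests. A *plan* is a list with exactly one test per missing edge. The *union plan* takes $Z=\mathrm{Pa}(a)\cup\mathrm{Pa}(b)$. It is used by both Shipley [2000] and Ankan and Textor [2025].

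**Definition 1.** *A list is* blind *if for every $\lambda>0$ there is a sequence of Gaussian distributions with $\tau\to0$ and $D\to\lambda$.*

### 2.3 RESIDUALS AS VECTORS

Let $B$ be a coefficient matrix with $B_{vu}=0$ unless $u\to v$. Put $M=I-B$. Given scales $\sigma_v>0$, define $\varepsilon$ by $MX=\operatorname{diag}(\sigma)\varepsilon$. The Gaussian model of $G$ consists of the distributions with $\varepsilon\sim\mathcal N(0,I)$ for some $B$ and $\sigma$. Let
$$L_S=\{w\in\mathbb R^V:(w^\top M)_u=0\text{ for all }u\notin S\},\qquad H_S=\operatorname{diag}(\sigma)L_S .$$
Then $x\in H_S$ exactly when $x^\top\varepsilon$ is a linear function of $X_S$. The space $L_S$ is spanned by the rows of $M^{-1}$ indexed by $S$. It has dimension $|S|$ and is supported on $S\cup\mathrm{An}(S)$.

Let $\Pi_S$ be the orthogonal projection onto $H_S$. Then
$$\Pi_{\mathrm{Fa}(v)}=\Pi_{\mathrm{Pa}(v)}+e_ve_v^\top.\tag{3}$$
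For a test $(a,b\mid Z)$, d-separation gives orthogonal unit vectors $r,s$ with
$$\Pi_{Za}=\Pi_Z+rr^\top,\quad \Pi_{Zb}=\Pi_Z+ss^\top,\quad \Pi_{Zab}=\Pi_Z+rr^\top+ss^\top.\tag{4}$$
We choose signs so that $r^\top\varepsilon$ and $s^\top\varepsilon$ are the standardized residuals of $X_a$ and $X_b$ under the model.

For the $k$-th test put $F_k=(r_ks_k^\top+s_kr_k^\top)/\sqrt2$, a unit vector in the Frobenius inner product. Under the model, the sample partial correlation has influence function $(r_k^\top\varepsilon)(s_k^\top\varepsilon)$. The normalized test statistics are therefore asymptotically jointly normal with correlations $\langle F_k,F_l\rangle$.

For an arbitrary $P$, obtain $B$ and $\sigma$ by regressing each variable on its parents. Then $\varepsilon$ has a correlation matrix $I+\Theta$, and
$$\Theta_{vv}=0,\qquad \Pi_{\mathrm{Pa}(v)}\Theta e_v=0.\tag{5}$$
By (1), $2D=-\log\det(I+\Theta)=\sum_\mu(\mu-\log(1+\mu))$, summed over the eigenvalues of $\Theta$. Let $\delta=\|\Theta\|_F$. Since $\mu-\log(1+\mu)=\int_0^\mu t/(1+t)\,dt$,
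$$\frac{\delta^2}{4(1+\delta)}\le D,\qquad\text{and}\qquad D\le\frac{\delta^2}{4(1-\delta)}\ \text{ if }\delta<1.\tag{6}$$

## 3 CERTIFYING MODEL FIT

We first find blind spots by letting the error scales differ by orders of magnitude. We then show that a plan that survives these limits satisfies an exact combinatorial identity. The identity yields both a universal error bound and a lower bound on the order.

### 3.1 FINDING BLIND SPOTS

Fix $B$ and any numbering $\pi:V\to\{1,\dots,n\}$, not necessarily topological. Put $\sigma_v=t^{\pi(v)}$ and let $t\to0$. Let $\Lambda(S)$ be the set of positions that occur as the $\pi$-first nonzero coordinate of a vector in $L_S$. Rescaling an echelon basis of $L_S$ shows that
$$H_S\longrightarrow\operatorname{span}\{e_i:i\in\Lambda(S)\}.\tag{7}$$

By (4), the vectors $r,s$ of a test converge up to sign to two distinct coordinate vectors $e_i,e_j$. We say that the test *hits* the pair $\{i,j\}$.

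By (3), $\Lambda(\mathrm{Fa}(v))=\Lambda(\mathrm{Pa}(v))\cup\{v\}$. Call the pairs $\{v,j\}$ with $j\in\Lambda(\mathrm{Pa}(v))$ *fitted*. Since $\Lambda(\mathrm{Pa}(v))\subseteq\mathrm{An}(v)$, there are exactly $|E|$ of them. The other $m$ pairs are *free*. A list is *covering* if it hits every free pair, for every $B$ and $\pi$.

**Proposition 1.** *Every test hits a free pair. A list that is not covering is blind.*

*Proof.* Fix $B$, $\pi$, a pair $p$, and $\lambda>0$. Let $\varepsilon$ have covariance $\Omega$, which is the identity except for a correlation $\rho$ on $p$, where $-\frac12\log(1-\rho^2)=\lambda$.

Compared with $\Omega=I$, this adds $\log\det(U^\top\Omega U)$ to $h(S)$, where the columns of $U$ are an orthonormal basis of $H_S$. By (7), the added term tends to $-2\lambda[p\subseteq\Lambda(S)]$. The expressions (1) and (2) vanish for $\Omega=I$. Hence
$$D\to\lambda\,[p\text{ is free}],\qquad -\tfrac12\log(1-\phi_k^2)\to\lambda\,[\text{test }k\text{ hits }p].$$
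The first claim follows from the inequality in (2). For the second, choose a free pair that no test hits. □

A plan has exactly as many tests as there are free pairs. So whenever two of its tests measure the same thing in a limit, something else goes unmeasured.

### 3.2 A GRAPHICAL CRITERION

For a plan and a function $f$ on subsets of $V$, define
$$\Delta f=f(V)-\sum_v\big(f(\mathrm{Fa}(v))-f(\mathrm{Pa}(v))\big)-\sum_{(a,b\mid Z)}\big(f(Zab)-f(Za)-f(Zb)+f(Z)\big).$$
In the language of Studený [2005], this is the standard imset of $G$ minus the elementary imsets of the tests.

A *piece* is a pair $A=(R,C)$ with $C\subseteq R\subseteq V$ and $R\neq\emptyset$, such that every node of $C$ has a child in $R$, and the edges within $R$ whose tails lie in $C$ connect $R$.

The *pieces of a set* $S$ are obtained as follows. Take the sub-DAG on $S\cup\mathrm{An}(S)$, delete all edges with tail in $S$, and form $(R,R\setminus S)$ for each connected component $R$. These are the c-components of Tian and Pearl [2002] when only $S$ is observed, each with its hidden nodes attached. Let $\chi_A(S)=[A\text{ is a piece of }S]$. For the piece $(\{y\},\emptyset)$ we write $\chi_y$, so that $\chi_y(S)=[\mathrm{Fa}(y)\subseteq S]$.

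Write $(\tilde R,\tilde C)\sqsupseteq(R,C)$ if $\tilde R\supseteq R$ and $\tilde C\cap R=C$. If $R\setminus S=C$, then every node of $C$ has a directed path within $R$ to $S$, so $R$ lies in a single piece of $S$. Consequently, for $A=(R,C)$,
$$[R\setminus S=C]=\sum_{\tilde A\sqsupseteq A}\chi_{\tilde A}(S).\tag{8}$$

**Definition 2.** *A plan is* balanced *if $\Delta(\chi_A\chi_{A'})=0$ for all pieces $A,A'$.*

Balance can be checked in polynomial time, since $\Delta$ involves $O(n^2)$ sets with at most $n$ pieces each.

**Proposition 2.** *A covering plan is balanced.*

*Proof.* By (3) and (4), for all $B$ and $\pi$, we have $\Delta[i\in\Lambda(\cdot)]=0$ for each node $i$. For a pair $p$, the value $\Delta[p\subseteq\Lambda(\cdot)]$ is $[p\text{ is free}]$ minus the number of tests hitting $p$. A covering plan hits each free pair exactly once. Therefore
$$\Delta[i,j\in\Lambda(\cdot)]=0\qquad\text{for all } i,j\in V,\text{ including } i=j.\tag{9}$$
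We choose $B$ and $\pi$ so as to detect a given piece $(R,C)$.

*Step 1: a tree of coefficients.* Select one outgoing edge within $R$ for each $u\in C$. These edges form a forest, because an undirected cycle among them would be a directed cycle. Extend them to a spanning tree of $R$, using edges with tails in $C$. Give the tree edges coefficient $1$ and all other edges incident to $R$ coefficient $0$.

Now $R$ is a diagonal block of $M$. If $\pi$ numbers $J\subseteq R$ last among the nodes of $R$, then
$$|\Lambda(S)\cap J|=g_J(S):=|J|-\operatorname{rank}M[J,R\setminus S].$$

*Step 2: isolating the piece.* We claim that, for a constant $\beta\ne0$,
$$\sum_{J\subseteq R}(-1)^{|J|}g_J(S)=\beta\,[R\setminus S=C].\tag{10}$$
This is immediate for $|R|=1$. For $|R|\ge2$, the terms $|J|$ cancel. By Fact 2, we must show that $M[R,R\setminus S]$ splits exactly when $R\setminus S\ne C$.

The nonzero entries of $M[R,C]$ define a bipartite tree on its rows and columns, in which every column has degree at least two. The other columns of $M[R,R]$ are coordinate vectors. If such a column $e_v$ is present, the matrix splits with $R_1=\{v\}$. If a column of $C$ is absent, the tree falls apart and the matrix splits along its components.

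It remains to show that $M[R,C]$ does not split. Suppose it does. Some column $u$ has nonzero entries on both sides, so a nonzero combination of columns has support strictly inside that of column $u$. This combination must use a column other than $u$. Take a used column farthest from $u$ in the tree. It has a neighbouring row that is farther still. That row meets neither column $u$ nor any other used column, so the combination is nonzero there. This contradiction proves (10).

*Step 3: inversion.* Summing (9) over $i=j\in J$ gives $\Delta g_J=0$. By (10) and (8), $\sum_{\tilde A\sqsupseteq A}\Delta\chi_{\tilde A}=0$. Downward induction on $|R|$ gives $\Delta\chi_A=0$ for all $A$. This settles the case $A=A'$. Distinct pieces that share a node satisfy $\chi_A\chi_{A'}=0$.

For $A,A'$ with disjoint node sets $R,R'$, use both trees at once. Summing (9) over $i\in J\subseteq R$ and $j\in J'\subseteq R'$ gives $\Delta(g_Jg_{J'})=0$. Applying (10) and (8) to both factors gives
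$$\sum_{\tilde A\sqsupseteq A,\ \tilde A'\sqsupseteq A'}\Delta(\chi_{\tilde A}\chi_{\tilde A'})=0 .$$
Downward induction on $|R|+|R'|$ completes the proof. □

**Proposition 3.** *For a balanced plan, the $F_k$ are orthonormal for all $B$ and $\sigma$. Moreover, $D/4\le\Phi\le10D$ whenever $D\le1/80$.*

*Proof.* On vectors supported in $S\cup\mathrm{An}(S)$, each equation defining $L_S$ involves the nodes of at most one piece of $S$. So $L_S$ is the direct sum, over the pieces $(R,C)$ of $S$, of the left kernels of $M[R,C]$. These spaces have disjoint supports. Hence $\Pi_S=\sum_A\chi_A(S)\Pi^A$, where the projections $\Pi^A$ do not depend on $S$.

For any symmetric $\Theta$, the function $f(S)=\operatorname{tr}(\Pi_S\Theta\Pi_S\Theta)$ is thus a linear combination of products $\chi_A\chi_{A'}$. By (3) and (4), the equation $\Delta f=0$ reads
$$\|\Theta\|_F^2=\sum_v\big(\Theta_{vv}^2+2\|\Pi_{\mathrm{Pa}(v)}\Theta e_v\|^2\big)+\sum_k\langle F_k,\Theta\rangle^2.\tag{11}$$
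Taking $\Theta=F_l$ shows that $\langle F_k,F_l\rangle=0$ for $k\ne l$.

Now let $D(P)\le1/80$, and take $B,\sigma,\Theta$ from the regressions in Section 2.3. By (6), $\delta\le1/4$ and $\delta^2/5\le D\le\delta^2/3$. By (5) and (11), the vector $(r_k^\top\Theta s_k)_k$ has norm $\delta/\sqrt2$.

Consider one test, and let $U$ be an orthonormal basis of $H_Z$. Under $P$, the covariance of $r^\top\varepsilon$ and $s^\top\varepsilon$ given $X_Z$ is
$$\gamma=r^\top\Theta s-(U^\top\Theta r)^\top(I+U^\top\Theta U)^{-1}(U^\top\Theta s).$$
Their conditional variances lie in $[3/4,5/4]$, and their conditional correlation is $\phi$. The second term of $\gamma$ has absolute value at most $\|\Theta r\|\,\|\Theta s\|/(1-\delta)$.

The operator $F\mapsto\Theta^2F\Theta^2$ on matrices is positive semidefinite with trace $\delta^4$. Since the $F_k$ are orthonormal,
$$\sum_k\|\Theta r_k\|^2\|\Theta s_k\|^2\le\sum_k\langle F_k,\Theta^2F_k\Theta^2\rangle\le\delta^4 .$$
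The norm of $(\gamma_k)_k$ therefore differs from $\delta/\sqrt2$ by at most $\delta^2/(1-\delta)\le\delta/3$. It follows that $\delta^2/12\le\Phi\le2\delta^2$, which gives the claim. □

**Theorem 1.** *For every DAG and every plan, the following are equivalent and can be decided in polynomial time.*

*(a) The plan is not blind.*

*(b) The plan is balanced.*

*(c) Every Gaussian distribution with $D\le1/80$ satisfies $D/4\le\Phi\le10D$.*

*(d) The test statistics are asymptotically independent under every Gaussian distribution in the model.*

*Proof.* Propositions 1 and 2 show that (a) implies (b). Proposition 3 shows that (b) implies (c) and (d). Taking $\lambda<1/80$ shows that (c) implies (a). Under (d), the $F_k$ remain orthogonal in every limit, so the $m$ tests hit $m$ distinct free pairs. The plan is then covering, and (b) follows from Proposition 2. □

Thus a plan that avoids blindness automatically obeys constants that do not depend on the graph, the number of variables, or the condition number.

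### 3.3 THE SMALLEST CONDITIONING SETS

For a node $y$, let $G_y$ be the moral graph of the sub-DAG on $\mathrm{An}(y)$, with the nodes of $\mathrm{Pa}(y)$ then deleted. Write $x\parallel y$ if $x\ne y$ and neither is an ancestor of the other. Define
$$\kappa(G)=\max\Big\{\max_{x\parallel y}|\mathrm{Pa}(x)\cup\mathrm{Pa}(y)|,\ \max_{y:\,G_y\neq\emptyset}\big(|\mathrm{Pa}(y)|+\mathrm{tw}(G_y)\big)\Big\},$$
ignoring empty maxima.

**Proposition 4.** *A balanced plan has order at least $\kappa(G)$. More precisely, whenever $G_y\neq\emptyset$, it has a test for which $Zab$ contains $\mathrm{Fa}(y)$ and at least $\mathrm{tw}(G_y)+1$ nodes of $G_y$.*

*Proof.* Suppose that $f$ is a monotone $\{0,1\}$-valued function with $\Delta f=0$, $f(V)=1$, and $f(\mathrm{Fa}(v))=f(\mathrm{Pa}(v))$ for all $v$. Then some test must have $f(Zab)=1$. We apply this observation twice.

For $x\parallel y$, take $f=\chi_x\chi_y$. If $f(\mathrm{Fa}(v))\ne f(\mathrm{Pa}(v))$, then $v\in\mathrm{Fa}(x)\cup\mathrm{Fa}(y)\subseteq\mathrm{Fa}(v)$. This forces $v\in\{x,y\}$ and makes $x$ and $y$ adjacent, which is impossible. Hence some $Zab$ contains $\mathrm{Fa}(x)\cup\mathrm{Fa}(y)$, and $|Z|\ge|\mathrm{Pa}(x)\cup\mathrm{Pa}(y)|$.

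Next, take a bramble in $G_y$ from Fact 1, and put
$$f(S)=\chi_y(S)\,[S\text{ meets every member of the bramble}].$$
Clearly $f(V)=1$. If $f(\mathrm{Fa}(v))\neq f(\mathrm{Pa}(v))$, then $v\in\mathrm{An}(y)\cup\{y\}$ and $y\in\mathrm{Fa}(v)$, so $v=y$. But $f$ vanishes on both $\mathrm{Fa}(y)$ and $\mathrm{Pa}(y)$.

It remains to show that $\Delta f=0$. All bramble members that avoid $S$ lie in one component of $G_y-S$. Hence
$$f(S)=\chi_y(S)-\sum_C\chi_y(S)\,[C\text{ is a component of }G_y-S],$$
where $C$ ranges over the connected sets of $G_y$ that contain a bramble member.

For such a $C$, let $R$ consist of $C$ and its children in $\mathrm{An}(y)$. Each node of $C$ has a child in $R$, because it is an ancestor but not a parent of $y$. As $C$ is connected in the moral graph, $(R,C)$ is a piece.

For $S\supseteq\mathrm{Fa}(y)$, the set $C$ is a component of $G_y-S$ exactly when $(R\cup\mathrm{Pa}(R))\setminus S=C$. Any parent of $R$ outside $S$ belongs to the piece of $S$ that contains $R$. By (8), the indicator of this event is therefore the sum of $\chi_{\tilde A}(S)$ over the pieces $\tilde A\sqsupseteq(R,C)$ with $\tilde C\cap\mathrm{Pa}(R)\subseteq C$. So $f$ is a linear combination of products $\chi_y\chi_A$, and balance gives $\Delta f=0$.

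Some $Zab$ thus contains $\mathrm{Fa}(y)$ and meets every bramble member. In particular, $|Z|\ge|\mathrm{Pa}(y)|+\mathrm{tw}(G_y)$. □

The matching construction uses variable elimination to factorize the predecessors of $y$ given its parents. Webb et al. [2018] use the same device to invert generative models.

**Algorithm 1: Choosing the conditioning sets.** Fix a topological order. For each node $y$:

1. Choose a chordal supergraph of $G_y$. List its nodes so that the earlier neighbours $N^-(x)$ of each node $x$ form a clique.
2. For each listed $x$, test $(x,y\mid Z_x)$ with $Z_x=\mathrm{Pa}(y)\cup N^-(x)$.
3. Append the predecessors of $y$ that are not its ancestors, in topological order. For each such $x$, test $(x,y\mid Z_x)$ with $Z_x=\mathrm{Pa}(y)\cup\mathrm{Pa}(x)$.

The output is a plan. With optimal chordal supergraphs its order is at most $\kappa(G)$. Its guarantee, unlike that of Theorem 1(c), does not presuppose that $P$ is near the model.

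**Proposition 5.** *For any plan from Algorithm 1, $\Phi\le1/25$ implies $D\le\Phi$.*

*Proof.* Fix $y$, and let $W_x$ consist of $\mathrm{Pa}(y)$ and the nodes listed before $x$. Then $\mathrm{Pa}(y)\subseteq Z_x\subseteq W_x$. We first show that
$$Z_x\text{ d-separates }x\text{ from }W_x\setminus Z_x.\tag{12}$$

In step 3, $W_x$ contains no descendant of $x$, so (12) follows from the local Markov property. In step 2, the moral graph criterion reduces (12) to separation by $N^-(x)$ in $G_y$. Suppose that the chordal supergraph has a path from $x$ to an earlier node that avoids $N^-(x)$, and take a shortest one. Its second node is listed after $x$, so its last-listed node is interior. The two path neighbours of that node are adjacent, contradicting minimality. This proves (12).

By the chain rule, $D=\sum_yD_y$ with $D_y=-\frac12\log(1-\theta_y)$. Here $\theta_y$ is the fraction of the variance of the regression residual $\varepsilon_y$ explained by the predecessors of $y$. Let $\Phi_y$ be the contribution to $\Phi$ of the tests made for $y$. We prove $D_y\le\Phi_y$ by induction along the topological order. If there are no tests for $y$, both sides are zero.

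Let $\zeta_x$ be the standardized residual of $X_x$ on $X_{Z_x}$ under $P$, and let $\Gamma$ be the correlation matrix of the $\zeta_x$. By triangularity, these residuals form a basis for the part of the predecessors' span orthogonal to $X_{\mathrm{Pa}(y)}$. Moreover, $-\frac12\log\det\Gamma$ is the divergence of the predecessors' marginal from the distributions that factorize as $p(X_{\mathrm{Pa}(y)})\prod_xp(X_x\mid X_{Z_x})$.

By (12), this class contains the model of the sub-DAG on the predecessors. Therefore
$$-\tfrac12\log\det\Gamma\le\sum_{y'\text{ before }y}D_{y'}\le\tfrac1{25}.$$
Since $\Gamma$ has unit diagonal, its eigenvalues satisfy $\sum(\nu-1-\log\nu)\le2/25$. For $\nu\le1$ a term is at least $(1-\nu)^2/2$, so every eigenvalue is at least $3/5$.

Let $b_x$ be the correlation of $\varepsilon_y$ and $\zeta_x$. Since $Z_x\supseteq\mathrm{Pa}(y)$, we have $|b_x|\le|\phi(x,y\mid Z_x)|$. Hence $\theta_y=b^\top\Gamma^{-1}b\le\frac53\Phi_y\le\frac1{15}$, and
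$$D_y\le\frac{\theta_y}{2(1-\theta_y)}\le\frac{25}{28}\Phi_y .\qquad\square$$

Theorem 1 and Propositions 4 and 5 together give our main result.

**Theorem 2.** *For every DAG $G$, every plan of order less than $\kappa(G)$ is blind. There is a plan of order $\kappa(G)$ such that, for all Gaussian distributions,*
$$\tau\le\tfrac15\quad\Longrightarrow\quad D\le\tau^2 .$$

By Pinsker's inequality, the model then contains a distribution within total variation distance $\tau/\sqrt2$ of $P$. Sparsity does not keep $\kappa$ small.

**Corollary 1.** *There are DAGs of in-degree two for which every plan that is not blind has order $\Omega(n)$.*

*Proof.* Bounded-degree expanders provide graphs $K$ with $O(t)$ nodes and edges and treewidth at least $t$ [Grohe and Marx, 2009]. Create a source for each node of $K$. For each edge of $K$, create a common child of its endpoints. Join these children by a binary tree directed towards a root $p$, and add $p\to y$. Then $n=O(t)$, and $G_y$ contains $K$. □

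## 4 ANALYSIS OF EXISTING FIT MEASURES

A *generalized Y-structure* consists of nonadjacent nodes $a,b$, a common child $c$, and a descendant $y$ of $c$ that is adjacent to neither $a$ nor $b$.

**Corollary 2.** *If $G$ contains a generalized Y-structure, the union plan is blind. Otherwise, its total residual association satisfies $D\le\tau^2$ whenever $\tau\le1/5$.*

*Proof.* Suppose that there is no such structure. Then any two nodes of $G_y$ with a common child in $\mathrm{An}(y)$ are adjacent in $G$. Listing $G_y$ topologically, the earlier neighbours of $x$ are $\mathrm{Pa}(x)\setminus\mathrm{Pa}(y)$, and they form a clique. Algorithm 1 thus returns the union plan, and Proposition 5 applies.

Conversely, give coefficient $1$ to $a\to c$, $b\to c$, and a possibly trivial directed path from $c$ to a parent of $y$. Set all other coefficients to zero, and let $\pi(a)=1$ and $\pi(b)=2$.

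In the union tests of $(a,y)$ and $(b,y)$, the set $Z$ meets the path and contains neither $a$ nor $b$. Vectors in $L_Z$ have equal coordinates at $a$ and $b$, not always zero. So $\Lambda(Z)$ contains $a$ but not $b$, and adding either node to $Z$ adds $b$ to $\Lambda(Z)$. Both tests hit $\{b,y\}$. Some free pair is therefore missed, and Proposition 1 applies. □

Theorem 1 also has a consequence for Shipley's statistic $-2\sum_k\log p_k$, which is compared with a $\chi^2_{2m}$ distribution on the premise that the p-values are independent. For the union plan, that premise holds asymptotically throughout the model exactly when there is no generalized Y-structure.

For example, suppose that the four-node DAG of the introduction is correct, with $X_c$ as given there. The two tests involving $y$ have asymptotic correlation $-1/(1+\eta^2)$. As $\eta\to0$, the limiting statistic has tail probability $2e^{-x/4}-e^{-x/2}$, so a nominal 5% test rejects with probability 8.4%.

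## 5 PRACTICAL IMPLEMENTATION

Algorithm 1 can use any triangulation heuristic, because the choice affects the order but not the guarantee. When $\kappa(G)$ is too large for the available sample, some pairs must be tested more than once.

**Theorem 3.**

*(i) Every DAG of in-degree at most $d$ has a list of at most $(d+1)\binom n2$ tests of order at most $2d$ for which $\Phi\le1/8$ implies $D\le\Phi$.*

*(ii) There is a constant $c>0$ with the following property. For every $k\ge1$, there are arbitrarily large DAGs of in-degree two on which every list of order at most $k$ with fewer than $(1+c/k^2)m$ tests is blind.*

*Proof.* (i) For each $x$ preceding $y$ in a topological order, write $\mathrm{Fa}(x)\setminus\mathrm{Pa}(y)=\{x_1,\dots,x_j\}$. Include the tests $(x_i,y\mid\mathrm{Pa}(y)\cup\{x_1,\dots,x_{i-1}\})$, keeping repetitions.

The variables in $\mathrm{Fa}(x)\cup\mathrm{Pa}(y)$ explain a fraction $1-\prod_i(1-\phi_i^2)\le\sum_i\phi_i^2$ of the variance of $\varepsilon_y$. Their span contains $\varepsilon_x$, so $\Theta_{xy}^2\le\sum_i\phi_i^2$. Thus $\delta^2\le2\Phi\le1/4$, and (6) gives $D\le\delta^2/2\le\Phi$.

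(ii) Let $G'$ be the DAG of Corollary 1 with $t=k$. It has $g=O(k)$ nodes and ends in $p\to y$. Take $q$ copies of $G'-y$, and join their sinks $p_i$ by a balanced binary tree directed towards a root. Give the root $qg$ children $y_l$. Then $n\le2qg$. Let $U_i$ be copy $i$ without $p_i$, and let $T_i$ be the path from $p_i$ to the root.

Suppose that a list of order at most $k$ is not blind and has fewer than $m+q^2g/(2k)$ tests. It is covering. Taking $B=0$ shows that it tests every missing edge, so fewer than $q^2g/(2k)$ tests repeat a pair.

Call $(i,l)$ *spoiled* if a pair in $U_i\times\{y_l\}$ is tested twice, or if a test of a pair in $U_i\times T_i$ conditions on $y_l$. Each test spoils at most $k$ of the $q^2g$ combinations. Hence at most $q^2g/2+O(kqg\log q)$ are spoiled. For large $q$, fix one that is not.

Use arbitrary coefficients on copy $i$, coefficient $1$ along $T_i$ and into $y_l$, and zero elsewhere. Number copy $i$ first, in any order, followed by $y_l$. Identify this initial segment with the nodes of $G'$. Let $\psi$ map sets to $G'$ by collapsing $T_i$ to $p$ and discarding nodes outside $U_i\cup T_i\cup\{y_l\}$.

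Restricting the rows of $M^{-1}$ to the initial segment shows that $\Lambda(S)$ agrees there with $\Lambda'(\psi(S))$, computed in $G'$. In particular, $y_l\in\Lambda(S)$ exactly when $\{p,y\}\subseteq\psi(S)$.

There are $|U_i|$ free pairs $\{j,y_l\}$ with $j$ in copy $i$. A test hitting one has an endpoint $a\in T_i\cup\{y_l\}$ with $\{p,y\}\subseteq\psi(Za)$. Its other endpoint must enlarge $\psi(Za)$, so it lies in $U_i$. Since $(i,l)$ is not spoiled, $a=y_l$ and $p\in\psi(Z)$.

There are exactly $|U_i|$ tests of pairs in $U_i\times\{y_l\}$, so all of them have $p\in\psi(Z)$. Their images under $\psi$ are therefore tests of $G'$, and they hit all its free pairs containing $y$. Because these tests condition on $p$, this remains true for any coefficient of $p\to y$ and any position of $y$ in the numbering.

Adding a plan from Algorithm 1 for $G'-y$ now gives a covering plan for $G'$. By Propositions 2 and 4, it has a test involving $y$ of order at least $k+1$. This is a contradiction. Finally, $q^2g/(2k)\ge m/(4gk)$ and $g=O(k)$. □

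Inequality (6) also suggests a simple stopping rule for interactive tools. Regress each variable on its parents, and sum the squared correlations of the residuals over *all* pairs, including adjacent ones. If this sum is at most $1/8$, it is an upper bound on $D$.

## 6 CONCLUSIONS

The total residual association can serve as the absolute measure of fit that Ankan and Textor [2025] proposed, provided that the conditioning sets are chosen suitably. The parents of both variables suffice exactly on DAGs without a generalized Y-structure. In general, sets of size $\kappa(G)$ are necessary and sufficient. By comparison, the exact-zero theory of Pearl and Meshkat [1999] and Shipley [2000] never needs more than twice the in-degree. Blind spots are related to violations of strong faithfulness [Uhler et al., 2013], but in model checking they can be removed entirely by the choice of tests.

The results have limits. They concern population associations, and a certificate of fit does not distinguish Markov equivalent DAGs. The upper bounds assume Gaussian data, although the impossibility results apply to any class that contains the Gaussians. The blind spots we construct involve nearly deterministic relations, so a blind plan may still be useful on well-conditioned data. For arbitrary balanced plans we proved a bound only near the model. The unrestricted bounds are for Algorithm 1 and Theorem 3(i).

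It remains open to find the exact trade-off between the number and the order of tests, and to extend the dichotomy to models with latent confounders.

## References

A. Ankan and J. Textor. Expert-in-the-loop causal discovery: Iterative model refinement using expert knowledge. In *UAI*, 2025.

H. H. Crapo. A higher invariant for matroids. *Journal of Combinatorial Theory*, 2:406–417, 1967.

M. Grohe and D. Marx. On tree width, bramble size, and expansion. *Journal of Combinatorial Theory, Series B*, 99:218–228, 2009.

B. Kenig. Approximate implication with d-separation. In *UAI*, 2021. arXiv:2105.14463.

B. Kenig and D. Suciu. Integrity constraints revisited: From exact to approximate implication. In *ICDT*, 2020.

S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.

J. Pearl and P. Meshkat. Testing regression models with fewer regressors. In *AISTATS*, 1999.

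P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B*, 58:22–33, 1993.

B. Shipley. A new inferential test for path models based on directed acyclic graphs. *Structural Equation Modeling*, 7:206–218, 2000.

M. Studený. *Probabilistic Conditional Independence Structures*. Springer, 2005.

J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. In *UAI*, 2002.

C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41:436–463, 2013.

S. Webb, A. Goliński, R. Zinkov, N. Siddharth, T. Rainforth, Y. W. Teh, and F. Wood. Faithful inversion of generative models for effective amortized inference. In *NeurIPS*, 2018.
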